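# A Short Proof of Consistent Component Selection in Additive Quantile Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noh and Lee (2012) proposed a doubly-penalized series estimator for additive quantile regression with a fixed number of covariates. Under regularity conditions on the densities and the basis, and rate conditions on the tuning parameters, they showed that it finds the nonzero components and estimates them at the optimal rate. We give a short, self-contained proof of their theorem under slightly weaker assumptions. An elementary comparison inequality bounds the oscillation of the criterion on one ball, and convexity turns this bound into both the convergence rate and exact selection. The proof needs no uniform expansion of the check loss, covering argument, exponential inequality or symmetrization, and selection needs no probabilistic estimate of its own.

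Key words: additive model, quantile regression, selection consistency, convexity, exact penalty.

## 1 Introduction

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent and identically distributed observations with $\mathbf X_i=(X_i^1,\ldots,X_i^p)\in[0,1]^p$. For a given level $0<\tau<1$, the additive quantile regression model is

$$
Y_i=m(\mathbf X_i)+U_i,\qquad m(\mathbf x)=\mu+\sum_{k=1}^p m_k(x^k),\qquad P(U_i\le 0\mid \mathbf X_i)=\tau, \tag{1.1}
$$

where $\int_0^1 m_k=0$ for each $k$. Neither $p$ nor the model changes with $n$. Some components may vanish, and the task is to find out which ones while estimating the others. Noh and Lee (2012) combined a ridge penalty with a one-step group SCAD penalty for this purpose. Their main result, Theorem 4.2, says that under the conditions recalled in Section 3 the estimator selects correctly with probability tending to one and attains the univariate nonparametric rate.

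Their proof has two probabilistic parts. The rate comes from a uniform expansion of the check loss, adapted from He and Shi (1994), whose proof is not included in their paper. Selection comes from separate bounds on the score and on a sum of residual indicators.

The shortest route to the rate that we know in the literature replaces the expansion by symmetrization followed by the contraction principle of Ledoux and Talagrand (1991). It is taken by Belloni and Chernozhukov (2011), by Kato (2011), who treats additive models but not selection, and in a particularly economical form by Madrid Padilla and Chatterjee (2021). Selection for related estimators has been studied by Lian (2012), Sherwood and Wang (2016) and Sherwood and Maidman (2022). Sherwood and Wang, for example, analyze the subgradient at the oracle estimator by empirical process methods. Several of these works allow $p$ to grow, which we do not attempt.

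In this paper we simplify both parts. For the rate, symmetrization and contraction are replaced by one inequality with a proof of a few lines (Lemma A.1). The second probabilistic part is removed altogether. The bound that gives the rate also limits the oscillation of the criterion, and a convex function with small oscillation has a small slope. The penalty on an irrelevant component is steeper than this slope, so the component is set to zero.

Section 2 recalls the estimators. Section 3 states the theorems and relates each step to earlier work, and Section 4 concludes. The Appendix contains the complete proofs, which invoke no result from the works cited. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_{L_2}$ for the $L_2$ norm under Lebesgue measure. The relation $a_n\approx b_n$ means that $a_n=O(b_n)$ and $b_n=O(a_n)$.

## 2 Description of the Estimators

Label the covariates so that $\|m_k\|_{L_2}>0$ for $k\le s$ and $m_k\equiv0$ for $k>s$. The estimators use neither this labelling nor $s$.

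### 2.1 The initial estimator

Let $\boldsymbol\pi^k=(B_{k1},\ldots,B_{kq_k})^\top$ be the basis for the $k$th component, and put

$$
\boldsymbol\Pi(\mathbf x)=(1,\boldsymbol\pi^1(x^1)^\top,\ldots,\boldsymbol\pi^p(x^p)^\top)^\top,\qquad \boldsymbol\Pi_i=\boldsymbol\Pi(\mathbf X_i).
$$

Coefficient vectors are partitioned accordingly as $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^\top,\ldots,\boldsymbol\beta_p^\top)^\top$. With $\rho(u)=(\tau-I(u\le0))u$ and $\kappa\ge0$, let $\tilde{\boldsymbol\beta}$ minimize

$$
l_0(\boldsymbol\beta)=\sum_{i=1}^n\rho(Y_i-\boldsymbol\Pi_i^\top\boldsymbol\beta)+\kappa\sum_{k=1}^p\|\boldsymbol\beta_k\|_2^2. \tag{2.1}
$$

The initial estimator is $\tilde m_k=\tilde{\boldsymbol\beta}_k^\top\boldsymbol\pi^k$.

### 2.2 The final estimator

For $\lambda>0$ and a fixed $a>2$, the SCAD penalty of Fan and Li (2001) has derivative

$$
p_\lambda'(x)=\lambda I(x\le\lambda)+\frac{(a\lambda-x)_+}{a-1}I(x>\lambda),\qquad x\ge0.
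$$

Set $\nu_k=p'_\lambda(\sqrt{q_k}\,\|\tilde{\boldsymbol\beta}_k\|_2)$ and let $\hat{\boldsymbol\beta}$ minimize

$$
l(\boldsymbol\beta)=l_0(\boldsymbol\beta)+n\sum_{k=1}^p\nu_k\sqrt{q_k}\,\|\boldsymbol\beta_k\|_2. \tag{2.2}
$$

The final estimator is $\hat m_k=\hat{\boldsymbol\beta}_k^\top\boldsymbol\pi^k$. Both criteria are convex. Their minimizers need not be unique, and the results below hold for every choice.

## 3 Asymptotic Properties

Let $q=\max_k q_k$. The bases, $\kappa$ and $\lambda$ are nonrandom and depend on $n$. We work under the following conditions.

**(A1)** $\mathbf X$ has a density that is at least $c_0>0$ on $[0,1]^p$.

**(A2)** There are positive constants $u_0,b,B$ such that the conditional density of $U$ given $\mathbf X=\mathbf x$ lies in $[b,B]$ on $[-u_0,u_0]$, for almost every $\mathbf x$.

**(A3)** For each $k$, the functions $B_{k1},\ldots,B_{kq_k}$ are continuous, have integral zero and are orthonormal in $L_2[0,1]$. Moreover, for some $r>1/2$ and some vectors $\boldsymbol\beta^*$ depending on $n$,

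$$
\sup_{\mathbf x}\|\boldsymbol\Pi(\mathbf x)\|_2=O(q^{1/2}),\qquad \sup_{\mathbf x}|\boldsymbol\Pi(\mathbf x)^\top\boldsymbol\beta^*-m(\mathbf x)|=O(q^{-r}).
$$

**(A4)** $q_k\approx n^{1/(2r+1)}$ for every $k$.

These are the assumptions of Noh and Lee (2012), except that (A2) is weaker: it concerns only a neighborhood of zero and does not require the density to be differentiable. The first result contains their Theorem 4.1.

**Theorem 3.1** *If (A1)–(A4) hold and $\kappa^2=O(nq)$, then $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_2=O_p(\sqrt{q/n})$ and, for $1\le k\le p$,*

$$
\|\tilde m_k-m_k\|_{L_2}=O_p\big(n^{-r/(2r+1)}\big),\qquad \sup_x|\tilde m_k(x)-m_k(x)|=O_p\big(n^{-(2r-1)/(2(2r+1))}\big).
$$

At distance $K\sqrt{q/n}$ from $\boldsymbol\beta^*$, the mean of the criterion has risen by order $K^2q$, whereas its random fluctuation is of order $Kq$. For large $K$, convexity then confines the minimizer. This scheme is standard; see Hjort and Pollard (1993) and Madrid Padilla and Chatterjee (2021).

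The fluctuation is bounded by Lemma A.1. Up to a factor of two, that lemma is what symmetrization and contraction give together. Its device of replacing one summand at a time comes from the proofs of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003; Maurer, 2016). Those proofs pair the maximizers for the two values of a random sign, so the sum has to be symmetrized first. We instead bound the maximum using the value of the random summand at one point that does not depend on it. Mean zero is then enough. We have not seen this step elsewhere. For sums with centered random coefficients, Khribch and Chérief-Abdellatif (2026) avoid symmetrization by a convex-order comparison.

We now state the main theorem.

**Theorem 3.2** *Let (A1)–(A4) hold, and suppose that $\kappa^2=O(nq)$, $\lambda=o(q^{1/2})$ and $n^{-1/2}q\lambda^{-1}\to0$. Then*

*(i) with probability tending to one, $\hat m_k\not\equiv0$ for all $k\le s$ and $\hat m_k\equiv0$ for all $k>s$;*

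*(ii) for $1\le k\le s$,*

$$
\|\hat m_k-m_k\|_{L_2}=O_p\big(n^{-r/(2r+1)}\big),\qquad \sup_x|\hat m_k(x)-m_k(x)|=O_p\big(n^{-(2r-1)/(2(2r+1))}\big).
$$

Theorem 4.2 of Noh and Lee (2012) has the same conclusions and assumes $\kappa^2=o(nq)$, $\lambda\to0$ and $n^{-1/2}q\lambda^{-1}\to0$. It is therefore a special case, for the whole range $r>1/2$.

Part (i) rests on a comparison of slopes. On a ball with radius of order $\sqrt{q/n}$, the function $l_0$ varies by $O_p(q^2)$. By convexity, its slope on the ball of half that radius is $O_p(n^{1/2}q^{3/2})$. The penalty on an irrelevant block has slope of order $n\lambda q^{1/2}$, which dominates when $n^{-1/2}q\lambda^{-1}\to0$.

The two deterministic facts involved are classical: a bounded convex function is Lipschitz on a smaller ball (Rockafellar, 1970, Section 10), and a penalty steeper than the Lipschitz constant is exact (Clarke, 1983, Proposition 2.4.3). Noh and Lee also compare $\hat{\boldsymbol\beta}$ with a copy in which an irrelevant block is deleted. The difference is that our slope bound is read off from values of the criterion, so neither the score nor the signs of the fitted residuals have to be studied.

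## 4 Conclusion

For fixed $p$, under (A1)–(A4) and the stated tuning conditions, one event yields the rates of both estimators and the consistency of selection. Its probability is controlled by Lemma A.1, two second-moment calculations and Markov's inequality. On that event the argument is deterministic and applies to all minimizers at once.

## Appendix

Put $\delta=\sqrt{q/n}$. By (A4) and $r>1/2$,

$$
\delta\approx q^{-r}\approx n^{-r/(2r+1)},\qquad \sqrt q\,\delta=q/\sqrt n\approx n^{-(2r-1)/(2(2r+1))}\to0. \tag{A.1}
$$

Let $R(\mathbf x)=\boldsymbol\Pi(\mathbf x)^\top\boldsymbol\beta^*-m(\mathbf x)$. By (A3), there is a constant $C$ with $\|\boldsymbol\Pi(\mathbf x)\|_2\le C\sqrt q$ and $|R(\mathbf x)|\le C\delta$ for all $\mathbf x$. Also by (A3), the entries of $\boldsymbol\Pi$ are orthonormal in $L_2([0,1]^p)$.

The integral of $R$ over all variables except $x^k$, minus its integral over all variables, equals $\boldsymbol\beta_k^{*\top}\boldsymbol\pi^k-m_k$. Hence

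$$
\sup_x|\boldsymbol\beta_k^{*\top}\boldsymbol\pi^k(x)-m_k(x)|\le2C\delta,\qquad \|\boldsymbol\beta_k^*\|_2\to\|m_k\|_{L_2},\qquad \|\boldsymbol\beta^*\|_2=O(1). \tag{A.2}
$$

We may assume that $\boldsymbol\beta_k^*=\mathbf 0$ for $k>s$. Indeed, deleting these blocks moves $\boldsymbol\beta^*$ by $O(\delta)$ and replaces $R$ by its integral over $x^{s+1},\ldots,x^p$, which is still bounded by $C\delta$.

Write $\mathcal N(K)=\{\boldsymbol\beta:\|\boldsymbol\beta-\boldsymbol\beta^*\|_2\le K\delta\}$. The oscillation of a function on a set is its maximum there minus its minimum. The theorems follow from two lemmas.

**Lemma A.1** *Let $g_1,\ldots,g_n$ be independent random 1-Lipschitz functions on $\mathbb R$ with $g_i(0)=0$ and $Eg_i(u)=0$ for every $u$. Let $\sigma_1,\ldots,\sigma_n$ be independent and uniform on $\{-1,1\}$. Then, for every nonempty compact $T\subset\mathbb R^n$,*

$$
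E\max_{\mathbf t\in T}\sum_{i=1}^n g_i(t_i)\le E\max_{\mathbf t\in T}\sum_{i=1}^n\sigma_it_i.
$$

**Proof.** Take the signs independent of the $g_i$. The function $u\mapsto\sigma_ju$ also satisfies the hypotheses, so it suffices to show that replacing one summand $g_j(t_j)$ by $\sigma_jt_j$ does not decrease the expected maximum. Condition on the other summands and call their sum $A(\mathbf t)$. Define numbers $h$ and $z$ by

$$
h+z=\max_{T}\{A(\mathbf t)+t_j\},\qquad h-z=\max_{T}\{A(\mathbf t)-t_j\}.
$$

Then $A(\mathbf t)+|t_j-z|\le h$ on $T$. Since $g_j(t_j)\le g_j(z)+|t_j-z|$, we obtain, conditionally,

$$
E\max_T\{A(\mathbf t)+g_j(t_j)\}\le h+Eg_j(z)=h=E\max_T\{A(\mathbf t)+\sigma_jt_j\}.\qquad\square
$$

**Lemma A.2** *Assume (A1)–(A4) and $\kappa^2=O(nq)$. For each $\varepsilon>0$ there are constants $K,K'$ such that, for all large $n$, the following hold together with probability at least $1-\varepsilon$:*

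*(a) $l_0(\boldsymbol\beta)>l_0(\boldsymbol\beta^*)$ for all $\boldsymbol\beta$ on the boundary of $\mathcal N(K)$;*

*(b) $l_0$ is Lipschitz on $\mathcal N(K)$ with constant $K'n^{1/2}q^{3/2}$.*

**Proof.** Let $t_i(\boldsymbol\beta)=\boldsymbol\Pi_i^\top(\boldsymbol\beta-\boldsymbol\beta^*)+R(\mathbf X_i)$, so that $Y_i-\boldsymbol\Pi_i^\top\boldsymbol\beta=U_i-t_i(\boldsymbol\beta)$. Let $F_i$ be the distribution function of $U_i$ given $\mathbf X_i$, and put

$$
g_i(t)=\int_0^t\{I(U_i\le u)-F_i(u)\}\,du.
$$

Integrating the derivative of $\rho$, as in Knight (1998), gives $\rho(U_i-t)-\rho(U_i)=\int_0^t\{I(U_i\le u)-\tau\}\,du$. Thus $l_0=\sum_i\rho(U_i)+M+G$, where

$$
M(\boldsymbol\beta)=\sum_{i=1}^n\int_0^{t_i(\boldsymbol\beta)}\{F_i(u)-\tau\}\,du,\qquad
G(\boldsymbol\beta)=\sum_{i=1}^ng_i(t_i(\boldsymbol\beta))+\kappa\sum_{k=1}^p\|\boldsymbol\beta_k\|_2^2.
$$

Fix $K\ge1$, to be chosen below. On $\mathcal N(2K)$ we have $|t_i(\boldsymbol\beta)|\le3CKq/\sqrt n$, which is below $u_0$ for large $n$. Since $F_i(0)=\tau$, (A2) gives

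$$
\frac b2\sum_{i=1}^n t_i(\boldsymbol\beta)^2\le M(\boldsymbol\beta)\le\frac B2\sum_{i=1}^n t_i(\boldsymbol\beta)^2\le\frac92BC^2K^2q^2\qquad\text{on }\mathcal N(2K). \tag{A.3}
$$

Let $Z$ be the oscillation of $G$ on $\mathcal N(2K)$. Given the covariates, both $(g_i)$ and $(-g_i)$ satisfy the hypotheses of Lemma A.1. Take $T=\{(t_i(\boldsymbol\beta))_{i\le n}:\boldsymbol\beta\in\mathcal N(2K)\}$. As $\sum_i\sigma_iR(\mathbf X_i)$ has mean zero, for either sign we get

$$
E\max_{\mathcal N(2K)}\Big\{\pm\sum_{i=1}^n g_i(t_i(\boldsymbol\beta))\Big\}
\le2K\delta\,E\Big\|\sum_{i=1}^n\sigma_i\boldsymbol\Pi_i\Big\|_2
\le2K\delta\Big(\sum_{i=1}^nE\|\boldsymbol\Pi_i\|_2^2\Big)^{1/2}\le2CKq.
$$

The ridge term has oscillation at most $8K\kappa\delta(\|\boldsymbol\beta^*\|_2+2K\delta)$, and $\kappa\delta=O(q)$. So $EZ\le C_1Kq$ for large $n$, with $C_1$ independent of $K$.

By (A1) and orthonormality, all eigenvalues of $H=E\boldsymbol\Pi_1\boldsymbol\Pi_1^\top$ are at least $c_0$. The usual variance calculation in the Frobenius norm, also used by Noh and Lee, gives

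$$
E\Big\|\frac1n\sum_{i=1}^n\boldsymbol\Pi_i\boldsymbol\Pi_i^\top-H\Big\|_F^2\le\frac{E\|\boldsymbol\Pi_1\|_2^4}{n}\le \frac{C^4q^2}{n}\to0.
$$

By Markov's inequality, for large $n$ the event

$$
Z\le\frac{2C_1Kq}{\varepsilon}\quad\text{and}\quad\sum_{i=1}^n(\boldsymbol\Pi_i^\top\boldsymbol\theta)^2\ge\frac{c_0n}2\|\boldsymbol\theta\|_2^2\ \text{ for all }\boldsymbol\theta \tag{A.4}
$$

has probability at least $1-\varepsilon$. We show that it implies (a) and (b).

(a) Let $\|\boldsymbol\beta-\boldsymbol\beta^*\|_2=K\delta$. From $(x+y)^2\ge x^2/2-y^2$ and $n\delta^2=q$ we get $\sum_it_i(\boldsymbol\beta)^2\ge(c_0K^2/4-C^2)q$. Also $\sum_it_i(\boldsymbol\beta^*)^2\le C^2q$. By (A.3) and $b\le B$,

$$
l_0(\boldsymbol\beta)-l_0(\boldsymbol\beta^*)\ge M(\boldsymbol\beta)-M(\boldsymbol\beta^*)-Z\ge\Big(\frac{bc_0}8K^2-BC^2-\frac{2C_1}{\varepsilon}K\Big)q.
$$

Choose $K$ so that the bracket is positive.

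(b) By (A.3) and (A.4), the oscillation of $l_0$ on $\mathcal N(2K)$ is at most $K'q^2$, where $K'=\frac92BC^2K^2+2C_1K/\varepsilon$. Given distinct $\boldsymbol\beta,\boldsymbol\beta'\in\mathcal N(K)$, prolong the segment from $\boldsymbol\beta$ to $\boldsymbol\beta'$ by length $\delta$, reaching $\boldsymbol\beta''\in\mathcal N(2K)$. The slopes of a convex function are nondecreasing along a line, so

$$
\frac{l_0(\boldsymbol\beta')-l_0(\boldsymbol\beta)}{\|\boldsymbol\beta'-\boldsymbol\beta\|_2}\le\frac{l_0(\boldsymbol\beta'')-l_0(\boldsymbol\beta')}{\delta}\le\frac{K'q^2}{\delta}=K'n^{1/2}q^{3/2}.
$$

Exchanging $\boldsymbol\beta$ and $\boldsymbol\beta'$ gives (b). $\square$

### Proof of Theorem 3.1

Fix $\varepsilon>0$ and work on the event of Lemma A.2. If a convex function is strictly larger on the whole boundary of a ball than at its center, then all its minimizers lie in the ball. Hence $\tilde{\boldsymbol\beta}\in\mathcal N(K)$ by (a). For every $\boldsymbol\beta\in\mathcal N(K)$, (A.2), orthonormality and the Cauchy–Schwarz inequality give

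$$
\|\boldsymbol\beta_k^\top\boldsymbol\pi^k-m_k\|_{L_2}\le(K+2C)\delta,\qquad
\sup_x|\boldsymbol\beta_k^\top\boldsymbol\pi^k(x)-m_k(x)|\le C(K\sqrt q+2)\delta. \tag{A.5}
$$

Since $\varepsilon$ is arbitrary, the rates follow from (A.1). $\square$

### Proof of Theorem 3.2

We stay on the same event and take $n$ large. By (A.2) and the conditions on $\lambda$, every $\boldsymbol\beta\in\mathcal N(K)$ satisfies

$$
\begin{aligned}
\sqrt{q_k}\,\|\boldsymbol\beta_k\|_2&\ge\tfrac12\sqrt{q_k}\,\|m_k\|_{L_2}>a\lambda &&\text{for }k\le s,\\
\sqrt{q_k}\,\|\boldsymbol\beta_k\|_2&\le Kq/\sqrt n\le\lambda &&\text{for }k>s.
\end{aligned} \tag{A.6}
$$

Applied to $\tilde{\boldsymbol\beta}$, this shows that $\nu_k=0$ for $k\le s$ and $\nu_k=\lambda$ for $k>s$. Therefore

$$
l(\boldsymbol\beta)=l_0(\boldsymbol\beta)+n\lambda\sum_{k>s}\sqrt{q_k}\,\|\boldsymbol\beta_k\|_2.
$$

Thus $l\ge l_0$, with equality at $\boldsymbol\beta^*$. So (a) holds for the convex function $l$ as well, and $\hat{\boldsymbol\beta}\in\mathcal N(K)$. Now (A.5) gives the bounds in (ii), and (A.6) gives $\hat m_k\not\equiv0$ for $k\le s$.

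Let $\boldsymbol\beta^\circ$ be $\hat{\boldsymbol\beta}$ with the blocks $k>s$ set to zero. These blocks of $\boldsymbol\beta^*$ vanish, so $\boldsymbol\beta^\circ\in\mathcal N(K)$. By the minimality of $\hat{\boldsymbol\beta}$ and (b),

$$
0\ge l(\hat{\boldsymbol\beta})-l(\boldsymbol\beta^\circ)\ge\Big(n\lambda\min_k\sqrt{q_k}-K'n^{1/2}q^{3/2}\Big)\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\circ\|_2.
$$

The bracket is positive for large $n$, because $q_k\approx q$ and $n^{-1/2}q\lambda^{-1}\to0$. Hence $\hat{\boldsymbol\beta}=\boldsymbol\beta^\circ$, that is, $\hat m_k\equiv0$ for all $k>s$. Since $\varepsilon$ is arbitrary, (i) and (ii) follow. $\square$
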